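\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\A}{\mathbf{A}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Lp}{\mathbf{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\mathrm{T}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\loss}{loss}

\title{The Fastest Network Topology for a Distributed Algorithm Solving Linear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much the distributed projection algorithm of Mou, Liu and Morse can gain from the choice of network, for a nonsingular system $\A x=b$ in which each of $n$ agents holds one unit row. Let $\Gamma=\max_{b\in\{\pm1\}^n}\|\A^{-1}b\|^2$. No network halves the worst-case error in fewer than $\Gamma/4-1$ steps, even if it is directed, has arbitrary nonnegative weights and is rewired adaptively. A fixed unweighted planar graph with fewer than $2n$ links, computed from $\A$, does so within $112\,\Gamma$ steps. The exact optimum can have any shape: among unweighted undirected graphs, every connected graph has the strictly best asymptotic rate for some matrix of polynomial condition number. Computing the best rate is NP-hard. For worst-case matrices, a restriction to regular graphs or to trees costs a factor $\Theta(n)$. If one graph must serve all matrices but the rows may be assigned freely, the least possible worst-case loss is $\Theta(\log n)$, and a scale-free graph attains it.
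\end{abstract}

\section{Introduction}
How much a networked algorithm can gain from a well-chosen topology is a basic design question. For plain averaging, the speed is an eigenvalue of the weighted graph alone \cite{boyd}. When the agents solve a problem with data, the best topology may depend on the data.

Mou, Liu and Morse \cite{mou} gave an algorithm in which agents solve $\A x=b$ by averaging their neighbors' estimates and projecting onto their own equations. Cao, Gibson, Mou and Liu \cite{cao} studied it on networks chosen independently of the equation. From an expansion over walks and from simulations they drew three rules: convergence tends to improve with a smaller diameter, with more homogeneous degrees, and with a higher mean degree. In their comparison of degree distributions, random regular graphs were fastest and scale-free graphs slowest. They closed by pointing to the design of better topologies.

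Other work gives necessary and sufficient connectivity conditions for exponential convergence \cite{liu}, rate bounds on random networks \cite{yi}, continuous-time versions \cite{shi}, and rates with a central coordinator \cite{azizan,velasevic}. These results take the network as given. We know of no earlier result that finds the best speed over all topologies for a given matrix.

This paper finds that speed up to an absolute constant, for every nonsingular matrix with one row per agent. It also shows that no ranking of two topologies holds for all equations, because every connected graph is the unique fastest one for some matrix. Finally, it determines the order of the worst-case loss caused by fixing a physical graph of given diameter, by bounding the degrees, by bounding the number of links, or by fixing the topology and choosing only where the rows go. In the last problem, a scale-free graph has the least possible order of loss, and regular graphs are exponentially worse.

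Several ingredients are known. The quantity $\Gamma$ governs the rate bound for greedy Kaczmarz in \cite{nutini}. The semidefinite program below is the one used to optimize row sampling in \cite{dai,gower}. Its comparison with $\Gamma$ is the $\pi/2$ theorem \cite{rietz,nesterov}, whose short proof we include. Our growth estimate is of the kind used for the perceptron \cite{novikoff}, and our hard matrices are built from Fiedler's simplex of a graph \cite{fiedler}. Weighted shortest paths give bounds in terms of the squared diameter for Markov chains in \cite{olesker}. Harmonic weights as a substitute for an unknown sorted distribution come from universal coding \cite{elias}. For algebraic connectivity, a related design problem is known to be NP-hard \cite{mosk}.

Matrices are bold, $A_i$ is the $i$th row of $\A$, $\|\cdot\|$ is the Euclidean or spectral norm, and $\kappa(\A)=\|\A\|\|\A^{-1}\|$. For a symmetric matrix $\Q$ we write $\Q(f)=f\tp\Q f$, and we sum this over coordinates when the $f_i$ are vectors. All implied constants are absolute. Section~\ref{sec_alg} describes the algorithm, Section~\ref{sec_res} states the results, Section~\ref{sec_proof} proves them, and Section~\ref{sec_con} concludes.

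\section{The Distributed Algorithm and Its Convergence Time}
\label{sec_alg}
Rescaling an equation does not change the algorithm, so we normalize the rows.

\begin{assumption}
Throughout, $n\ge2$, the matrix $\A\in\R^{n\times n}$ is nonsingular, $\|A_i\|=1$, and agent $i$ knows $(A_i,b_i)$.
\end{assumption}

Let $\mathbf P_i=\mathbf I-A_i\tp A_i$. Agent $i$ starts from a solution $x_i(0)$ of its own equation and iterates
\begin{equation}\label{alg}
x_i(t+1)=b_iA_i\tp+\mathbf P_i\sum_j w_{ij}(t)x_j(t),
\end{equation}
where $\W(t)=[w_{ij}(t)]$ is row-stochastic. The error $y_i=x_i-\A^{-1}b$ lies in $\ker A_i$ and satisfies $y_i(t+1)=\mathbf P_i\sum_jw_{ij}(t)y_j(t)$. Put $e(t)=\max_i\|y_i(t)\|$.

\begin{definition}[Network]
A \emph{network} $\G$ is a connected undirected graph on $\{1,\dots,n\}$ with a loop at each vertex and no parallel edges. The other edges are its \emph{links}. The degree $d_i$ counts the loop once, and $w_{ij}=1/d_i$ for each neighbor $j$ of $i$, including $i$ itself. A \emph{weighted network} is any fixed irreducible stochastic matrix $\W$ that is reversible with respect to its stationary distribution $\mu$.
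\end{definition}

Networks are the setting of \cite{cao}. They are weighted networks with $\mu_i=d_i/\vol(\G)$, where $\vol(\G)=\sum_id_i$. If $\Lp_\G$ is the Laplacian, then $\vol(\G)=n+\tr\Lp_\G$ and
\[
2n\le 3n-2\le\vol(\G)\le n^2 .
\]
For a weighted network define
\[
\|y\|_\mu^2=\sum_i\mu_i\|y_i\|^2,\quad
\D_\W(y)=\sum_{i<j}\mu_iw_{ij}\|y_i-y_j\|^2 .
\]
For a network, $\D_\G=\Lp_\G/\vol(\G)$. The error update $\mathbf M$ acts on $\mathcal Y=\prod_i\ker A_i$. It is self-adjoint for the $\mu$-inner product, and $\langle y,y-\mathbf My\rangle_\mu=\D_\W(y)$.

\begin{definition}[Convergence Time]
For a weighted network $\W$,
\[
T(\W,\A)=\max_{0\ne y\in\mathcal Y}\frac{\|y\|_\mu^2}{\D_\W(y)} .
\]
\end{definition}

The largest eigenvalue of $\mathbf M$ is $1-1/T$. It equals the spectral radius for every network (Lemma~\ref{lm_basic}). It also does so when all $w_{ii}\ge1/2$, since $\mathbf M$ is then positive semidefinite. All our constructions are of one of these two kinds.

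\section{Limits of Topology Design for the Distributed Algorithm}
\label{sec_res}
\subsection{The Fastest Network}

\begin{definition}[$\Gamma_k$ and $\Gamma$]
For $1\le k\le n$, let $|b|_k^2$ be the mean of the $k$ largest numbers among $b_1^2,\dots,b_n^2$. Set
\[
\Gamma_k=\max_{b\neq0}\frac{\|\A^{-1}b\|^2}{|b|_k^2},\qquad
\Gamma=\Gamma_1=\max_{b\in\{\pm1\}^n}\|\A^{-1}b\|^2 .
\]
\end{definition}

Averaging over signs gives $\Gamma\ge\tr(\A\A\tp)^{-1}\ge n$. Also $\Gamma\le\Gamma_k\le k\Gamma$ and $\Gamma_k\le\Gamma_n=n\|\A^{-1}\|^2$.

\begin{theorem}[Speed Limit]\label{th_limit}
For every $\A$ the following hold.
\begin{itemize}
\item[(i)] There are $b$ and initial states with $e(0)>0$ such that, for every sequence of row-stochastic matrices in \eqref{alg},
\[
e(t)\ge\Big(1-\sqrt{(t+1)/\Gamma}\Big)e(0).
\]
Moreover, $T(\W,\A)\ge\Gamma/4$ for every weighted network.
\item[(ii)] There is a planar network $\G$, with diameter at most $2$ and at most $2n-3$ links, such that $T(\G,\A)\le62\,\Gamma$ and
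\[
e(t)\le3\exp\big(-t/(62\,\Gamma)\big)\,e(0)
\]
for all $b$ and all initial states. For rational equations it can be found in polynomial time.
\end{itemize}
\end{theorem}

Thus the least time to halve the worst-case error lies between $\Gamma/4-1$ and $112\,\Gamma$. The initial states in (i) are fixed before the weights, so the bound covers networks that are rewired with full knowledge of the states.

A near-optimal network can always be taken sparse and shallow. The exact optimum obeys no such rule.

\begin{theorem}[Every Network Is Optimal]\label{th_every}
For every network $\G$ there is a matrix $\A$ with $\kappa(\A)\le30n^5$ such that $T(\G,\A)<T(\Hh,\A)$ for every network $\Hh\ne\G$.
\end{theorem}

For example, on some equations the path is strictly faster than every other network, including the complete graph and all expanders. By continuity this holds on an open set of matrices. The next theorem identifies the comparisons that do hold for all equations.

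\begin{theorem}[Comparison]\label{th_comp}
For networks $\G,\Hh$, let $\Lambda$ be the maximum of $\D_\G(f)/\D_\Hh(f)$ over nonconstant $f\in\R^n$. Then
\[
\Lambda\le\sup_\A\frac{T(\Hh,\A)}{T(\G,\A)}\le4\Lambda .
\]
\end{theorem}

\begin{theorem}[Hardness]\label{th_np}
Given a nonsingular rational matrix $\A$ (before normalization of its rows) and a rational $\theta$, it is NP-hard to decide whether some network has $T(\G,\A)<\theta$.
\end{theorem}

\subsection{Three Design Rules}
We now measure what is lost when the designer is restricted.

\begin{definition}[Loss]
For a family $\mathcal F$ of weighted networks on $n$ agents,
\[
\loss(\mathcal F)=\sup_\A\ \inf_{\W\in\mathcal F}\frac{T(\W,\A)}{\Gamma(\A)} .
\]
\end{definition}

By Theorem~\ref{th_limit}, the family of all networks has loss $\Theta(1)$. We take the three statistics of \cite{cao} in turn.

\subsubsection{Diameter}
If the physical graph is fixed but its weights can be tuned to $\A$, the diameter alone determines the order of the loss.

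\begin{theorem}[Diameter]\label{th_diam}
Let $\G$ be a network of diameter $D$, and let $\mathcal F$ consist of the weighted networks supported on $\G$. Then $D^2/2\le\loss(\mathcal F)\le19D^2$.
\end{theorem}

\subsubsection{Degree Distribution}
Without tunable weights, homogeneous degrees can be costly. The effect of a degree bound can be given for each individual matrix.

\begin{theorem}[Degree Bound]\label{th_deg}
Let $4\le\Delta\le n$. For every $\A$, the minimum of $T(\G,\A)$ over networks with all $d_i\le\Delta$ is $\Theta(\Gamma_{\lceil n/\Delta\rceil})$. This family has loss $\Theta(n/\Delta)$. The family of all regular networks, of all degrees, has loss between $n/4$ and $3n$.
\end{theorem}

Suppose next that the topology is built before $\A$ is known, and that only the assignment of rows to vertices can be chosen afterwards. Let $[\G]$ be the family of all relabelings of $\G$, and let $h_n=\sum_{j\le n}1/j$.

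\begin{theorem}[One Topology for All Equations]\label{th_univ}
Every network $\G$ with sorted degrees $d_{(1)}\ge\dots\ge d_{(n)}$ satisfies
\begin{equation}\label{univ}
\loss([\G])\ge\max_{2\le j\le n}\frac{(j-1)\vol(\G)}{j^2d_{(j)}}\ge h_n-2 .
\end{equation}
There is a planar network with at most $2n-3$ links for which $\loss([\G])\le62h_n$.
\end{theorem}

This network has a center joined to every vertex, and its $j$th hub has degree $\lfloor(n-1)/(jh_n)\rfloor+1$. The hub degrees therefore follow a power law with exponent $2$. Such a tail is necessary: by \eqref{univ}, a loss of $O(\log n)$ forces $d_{(j)}=\Omega(\vol(\G)/(j\log n))$ for every $j$.

\subsubsection{Mean Degree}
Trees can lose a factor of order $n$. For any fixed $\delta>0$, however, $(1+\delta)n$ links already give a bounded loss.

\begin{theorem}[Link Budget]\label{th_links}
For an integer $0\le s\le n-2$, the family $\mathcal F$ of networks with at most $n-1+s$ links satisfies
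\[
\frac{n}{2(s+1)}\le\loss(\mathcal F)\le\frac{62n}{s+1}.
\]
\end{theorem}

\section{Proofs of the Theorems}
\label{sec_proof}
We first relate $T$ to a weighting of the rows and build fast networks. We then construct the hard matrices. The walk bound of \cite{cao} is not used.

\subsection{Row Weights and the Speed Limit}
For a probability vector $p$ let
\[
S_p=\sup_{v\ne0}\frac{\|v\|^2}{\sum_ip_i(A_iv)^2}
=\frac1{\lambda_{\min}\big(\sum_ip_iA_i\tp A_i\big)} .
\]
The last matrix has trace $1$, so $S_p\ge n\ge2$. Also, $S_p$ is finite exactly when all $p_i>0$.

\begin{lemma}[Basic Bounds]\label{lm_basic}
Let $\W$ be a weighted network.
\begin{itemize}
\item[(a)] $T(\W,\A)\ge S_\mu/4$. For a network, $\mathbf M$ has spectral radius $1-1/T$.
\item[(b)] Suppose that for each $y\in\mathcal Y$ there is $v\in\R^n$ such that $z_i=y_i-v$ satisfies
\[
\sum_ip_i\|z_i\|^2\le\alpha\D_\W(y),\qquad\|z\|_\mu^2\le\beta\D_\W(y).
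\]
Then $T(\W,\A)\le(\sqrt\alpha+\sqrt{\beta/2})^2S_p$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For any vectors $z_i$,
\begin{equation}\label{dir}
\D_\W(z)\le2\sum_i\mu_i(1-w_{ii})\|z_i\|^2 .
\end{equation}
Choose $v$ with $\sum_i\mu_i(A_iv)^2=1$ and $\|v\|^2=S_\mu$, and put $y_i=\mathbf P_iv$. Then $\|y\|_\mu^2=S_\mu-1$. Applying \eqref{dir} to $z_i=y_i-v$ gives $\D_\W(y)\le2$. Hence $T\ge(S_\mu-1)/2\ge S_\mu/4$.

For a network $w_{ii}\ge1/n$, so the same test gives $T\ge(n-1)/(2-2/n)=n/2$. The largest eigenvalue of $\mathbf M$ is thus at least $1-2/n$. By \eqref{dir}, the smallest is at least $-1+2/n$.

(b) Since $A_iv=-A_iz_i$, we have $\|v\|^2\le\alpha S_p\D_\W(y)$. Now use $\|y\|_\mu\le\|v\|+\|z\|_\mu$ and $S_p\ge2$.
\end{proof}

\begin{lemma}[The $\pi/2$ Bound \cite{rietz,nesterov}]\label{lm_round}
Let $\mathcal P_k$ be the set of probability vectors with all $p_i\le1/k$. Then
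\[
\Gamma_k\le\min_{p\in\mathcal P_k}S_p\le\frac\pi2\Gamma_k .
\]
\end{lemma}

\begin{proof}
We have $|b|_k^2=\max_{p\in\mathcal P_k}\sum_ip_ib_i^2$, which gives the first inequality. Call the minimum $S$ and let $\mathbf B=(\A\A\tp)^{-1}$. Then $1/S_p$ is the minimum of $\sum_ip_iX_{ii}$ over $\mathbf X\succeq0$ with $\tr\mathbf{BX}=1$. By the minimax theorem, one such $\mathbf X$ has $\max_{p\in\mathcal P_k}\sum_ip_iX_{ii}=1/S$.

Draw $g\sim N(0,\mathbf X)$ and put $b_i=\sqrt{X_{ii}}\operatorname{sign}g_i$. Then $|b|_k^2=1/S$ almost surely, and $\mathbb E\,bg\tp=\sqrt{2/\pi}\,\mathbf X$. The covariance of $b-\sqrt{2/\pi}\,g$ is therefore $\mathbb E\,bb\tp-(2/\pi)\mathbf X$, so this matrix is positive semidefinite. Hence $\mathbb E\|\A^{-1}b\|^2=\mathbb E\,b\tp\mathbf Bb\ge2/\pi$, and $\Gamma_k\ge2S/\pi$.
\end{proof}

Given a probability vector $p$ and an integer $1\le N\le n-1$, define a network $\G(p,N)$ as follows. Join vertex $n$, the center, to every other vertex. For $i<n$ put
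\[
m_i=\max\{\lfloor Np_i\rfloor-1,\,0\},
\]
and call $i$ a \emph{hub} if $m_i\ge1$. Join each hub $i$ to $m_i$ \emph{partners}. The partners are neither hubs nor the center, and no two hubs share one. There are enough vertices because $\sum_{\text{hubs}}(m_i+1)\le N$.

The result is a forest together with one vertex joined to all the others, so it is planar and has diameter at most $2$. It has at most $n+N-2$ links, and its volume is at most $5(n-1)$.

\begin{lemma}[Hub Network]\label{lm_hub}
$T(\G(p,N),\A)\le39\,\dfrac{n-1}{N}\,S_p$.
\end{lemma}

\begin{proof}
Write $\G=\G(p,N)$ and $z_i=y_i-y_n$. For a partner $l$ of a hub $i$, Cauchy--Schwarz gives
\[
\|z_l\|^2+\|z_l-z_i\|^2\ge\tfrac12\|z_l\|^2+\tfrac13\|z_i\|^2 .
\]
Hence $\Lp_\G(y)\ge\sum_{i<n}\omega_i\|z_i\|^2$, where $\omega_i=1+m_i/3$ for hubs and $\omega_i=1/2$ otherwise. For every $i<n$ we have $Np_i<m_i+2\le4\omega_i$ and $d_i\le6\omega_i$. So Lemma~\ref{lm_basic}(b) applies with $\alpha=20(n-1)/N$ and $\beta=6$. Finally, $(\sqrt{20}+\sqrt3)^2<39$.
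\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_limit}]
(i) Choose $b\in\{\pm1\}^n$ with $\|\A^{-1}b\|^2=\Gamma$, and start from $x_i(0)=b_iA_i\tp$. Then $e(0)=\sqrt{\Gamma-1}$. The two terms in \eqref{alg} are orthogonal, so
\[
\|x_i(t+1)\|^2\le1+\max_j\|x_j(t)\|^2 .
\]
Thus $\|x_i(t)\|^2\le t+1$, and every agent has error at least $\sqrt\Gamma-\sqrt{t+1}$. The bound on $T$ follows from Lemmas~\ref{lm_basic}(a) and~\ref{lm_round}.

(ii) Choose $p$ with $S_p$ within a factor $1.01$ of its minimum. For rational equations this takes polynomial time. Indeed, maximizing $1/S_p$ over the simplex is a semidefinite program with rational data, and its value is at least $1/(n\|\A^{-1}\|^2)$, so polynomially many bits of accuracy suffice. Let $\G=\G(p,n-1)$. Lemmas~\ref{lm_round} and~\ref{lm_hub} give $T\le39\cdot1.01\cdot(\pi/2)\Gamma<62\,\Gamma$.

Put $\rho=1-1/(62\,\Gamma)\ge123/124$. Since $\mu_n\ge1/5$, Lemma~\ref{lm_basic}(a) gives $\|y_n(t)\|\le\sqrt5\rho^te(0)$. From any $i<n$, the random walk moves with probability at least $1/3$ to a vertex that is neither a hub nor the center. From there it moves to the center with probability at least $1/3$. Projections do not increase norms, so
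\[
\|y_i(t+2)\|\le\tfrac89e(t)+\tfrac{\sqrt5}9\rho^te(0)\qquad(i<n).
\]
Now $e(1)\le e(0)$ and $8/3+\sqrt5/9<3\rho^2$. Induction gives $e(t)\le3\rho^te(0)$.
\end{proof}

\subsection{Equations That Encode a Quadratic Form}
Let $\Q\succeq0$ be an $n\times n$ matrix whose kernel consists exactly of the constant vectors. Delete its last row and column, and factor the remaining positive definite matrix as $\mathbf C\tp\mathbf C$ with $\mathbf C$ square. Let $q_1,\dots,q_{n-1}$ be the rows of $\mathbf C^{-1}$, and let $q_n=0$. Up to an additive constant, each $f\in\R^n$ has the form $f_i=q_iv$ for a unique $v\in\R^{n-1}$, and then
\begin{equation}\label{iso}
\Q(f)=\|v\|^2 .
\end{equation}
For $\varepsilon>0$, let $\A(\Q,\varepsilon)$ be the matrix with rows
\[
A_i=(1,\varepsilon q_i)/r_i,\qquad r_i=\sqrt{1+\varepsilon^2\|q_i\|^2}.
\]
It is nonsingular. Solving $\A x=b$ and using \eqref{iso} gives
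\begin{equation}\label{inv}
\|\A^{-1}b\|^2=b_n^2+\varepsilon^{-2}\Q\big((r_ib_i)_i\big).
\end{equation}
Below, maxima over $f$ run over nonconstant vectors in $\R^n$.

\begin{lemma}[Encoding]\label{lm_enc}
Let $\A=\A(\Q,\varepsilon)$.
\begin{itemize}
\item[(a)] For every weighted network $\W$,
\[
T(\W,\A)\ge\varepsilon^{-2}\max_f\Q(f)/\D_\W(f).
\]
\item[(b)] If $\Lp_\G\preceq\Q\preceq\Lp_\Hh$ for networks $\G,\Hh$, and $\varepsilon^2\le1/n$, then $\|q_i\|^2\le n$ for all $i$ and
\[
T(\Hh,\A)\le\varepsilon^{-2}\vol(\Hh)+5n^6 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
The elements of $\mathcal Y$ are given by $y_i=(-\varepsilon q_iu_i,\,u_i)$ with arbitrary $u_i\in\R^{n-1}$.

(a) Take all $u_i=v$ and put $f_i=q_iv$. Then $\|y\|_\mu^2\ge\|v\|^2=\Q(f)$ and $\D_\W(y)=\varepsilon^2\D_\W(f)$.

(b) Summing along a path in $\G$ gives $(f_i-f_n)^2\le n\Q(f)$, so $\|q_i\|^2\le n$ by \eqref{iso}. Write $\Lp=\Lp_\Hh$, and let $\mu$ be the stationary distribution of $\Hh$. For $y\in\mathcal Y$ set
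\[
v=\sum_i\mu_iu_i,\qquad\xi_i=q_iu_i,\qquad\zeta_i=q_i(u_i-v).
\]
Then $\Lp(y)=\varepsilon^2\Lp(\xi)+\Lp(u)$. Summing along paths in $\Hh$ gives $\|u_i-v\|^2\le n\Lp(u)$. Hence
\[
\Lp(\zeta)\le2\sum_id_i\zeta_i^2\le2n^4\Lp(u).
\]
By \eqref{iso}, $\|v\|=\Q(\xi-\zeta)^{1/2}\le\Lp(\xi)^{1/2}+\Lp(\zeta)^{1/2}$. Cauchy--Schwarz then gives $\|v\|^2\le(\varepsilon^{-2}+2n^4)\Lp(y)$. Therefore
\begin{align*}
\|y\|_\mu^2&\le(1+\varepsilon^2n)\big(\|v\|^2+n\Lp(u)\big)\\
&\le(\varepsilon^{-2}+4n^4+3n)\Lp(y)\le(\varepsilon^{-2}+5n^4)\Lp(y).
\end{align*}
Since $\Lp=\vol(\Hh)\D_\Hh$ and $\vol(\Hh)\le n^2$, the claim follows.
\end{proof}

To make $\G$ optimal we will encode $\Q=\Lp_\G$. A competitor $\Hh$ then pays $\lambda\vol(\Hh)$, where $\lambda\Lp_\Hh\succeq\Lp_\G$. Comparing traces does not suffice, since a denser graph spends a smaller share of its volume on loops. The next lemma shows that this saving is always outweighed.

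\begin{lemma}[Rigidity]\label{lm_rigid}
If $\G\ne\Hh$ are networks and $\lambda\Lp_\Hh\succeq\Lp_\G$, then
\[
\lambda\vol(\Hh)\ge\vol(\G)+\frac1{60n}.
\]
\end{lemma}

\begin{proof}
Let $\mathbf N=\lambda\Lp_\Hh-\Lp_\G\succeq0$. Then $\lambda>0$ and
\begin{equation}\label{gap}
\lambda\vol(\Hh)-\vol(\G)=\tr\mathbf N-(1-\lambda)n .
\end{equation}
At a pair $i\ne j$ where the graphs differ, $|N_{ij}|\ge\min\{1,\lambda\}$. So $\tr\mathbf N\ge2\min\{1,\lambda\}$, and \eqref{gap} is at least $1$ if $\lambda\ge1-1/(2n)$.

Assume now that $1-\lambda>1/(2n)$. Write $\mathbf N/(1-\lambda)$ as the Gram matrix of vectors $u_1,\dots,u_n$. For $i\ne j$,
\[
\langle u_i,u_j\rangle\ge1\ \text{ if $ij$ is a link of $\G$},\quad
\langle u_i,u_j\rangle\le0\ \text{ otherwise}.
\]
By \eqref{gap}, it suffices to prove $\sum_i\|u_i\|^2\ge n+1/30$.

The graph $\G$ is not complete, because $\tr\Lp_\G\le\lambda\tr\Lp_\Hh<n(n-1)$. Being connected, it has two nonadjacent vertices $i,l$ with a common neighbor $j$. With $U=\max_i\|u_i\|$ we get
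\[
2\le\langle u_j,u_i+u_l\rangle\le\sqrt2\,U^2,
\]
so $U\ge2^{1/4}$.

Call $i$ \emph{short} if $\|u_i\|<1$. No link of $\G$ joins two short vertices. Assign each short vertex to a vertex linked to it. This splits the vertices into groups, each consisting of one vertex $j$ that is not short and $m\ge0$ short vertices linked to $j$. Define the excess of a group as the sum of its squared norms minus $m+1$.
\begin{itemize}
\item If $m=0$, the excess is $\|u_j\|^2-1\ge(\|u_j\|-1)^2$.
\item If $m=1$, with short vertex $l$, then $\|u_j\|\|u_l\|\ge1$. The excess is at least $(\|u_j\|-\|u_l\|)^2\ge(\|u_j\|-1)^2$.
\item If $m\ge2$, the short vectors $u_l$ have pairwise nonpositive inner products, so
\[
2m\le2\Big\langle u_j,\sum_lu_l\Big\rangle\le\|u_j\|^2+\sum_l\|u_l\|^2 .
\]
The excess is at least $m-1\ge1$.
\end{itemize}
All excesses are nonnegative. The group containing a longest vector has excess at least $(2^{1/4}-1)^2>1/30$.
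\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_every}]
Take $\A=\A(\Lp_\G,\varepsilon)$ with $\varepsilon=1/(20n^4)$. For $\Hh\ne\G$, Lemmas~\ref{lm_enc} and~\ref{lm_rigid} give
\begin{align*}
T(\Hh,\A)&\ge\varepsilon^{-2}\big(\vol(\G)+1/(60n)\big)\\
&>\varepsilon^{-2}\vol(\G)+5n^6\ge T(\G,\A).
\end{align*}
Since $\|\Lp_\G\|\le n$ and $r_i^2\le2$, equation \eqref{inv} gives $\|\A^{-1}\|^2\le801n^9$. Together with $\|\A\|^2\le n$ this gives $\kappa(\A)\le30n^5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_comp}]
For the lower bound, apply Lemma~\ref{lm_enc} to $\A(\Lp_\G,\varepsilon)$ and let $\varepsilon\to0$.

For the upper bound, fix $\A$, let $T=T(\G,\A)$, and let $\mu$ be the stationary distribution of $\G$. Fix $i$, and take $v\ne0$ orthogonal to all rows other than $A_i$. If $f_i=0$, then $(f_jv)_j\in\mathcal Y$, so $\|f\|_\mu^2\le T\D_\G(f)$. For $y\in\mathcal Y$, apply this to each coordinate of $z_j=y_j-y_i$. We obtain
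\[
\|y_i\|^2\le(\|y\|_\mu+\|z\|_\mu)^2\le4T\D_\G(y)\le4T\Lambda\D_\Hh(y).
\]
Now average over $i$ with the stationary distribution of $\Hh$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_np}]
The following problem contains 3-Partition and is NP-hard even with unary input \cite{garey}. Given positive integers $s_1,\dots,s_{3m}$ with sum $mB$, where $B$ is an integer, can they be split into $m$ groups of sum $B$?

Let $c$ have entries $s_1,\dots,s_{3m}$, followed by $m$ entries $-B$, followed by zeros up to length $n=18m^2\|c\|^2$. Let $\mathcal K$ be the star with center $n$, and put
\[
\Q=\Lp_{\mathcal K}+\eta\,cc\tp,\qquad\eta=\frac7{9\|c\|^2}.
\]
On the first $n-1$ coordinates we may take $\mathbf C=\mathbf I+cc\tp/(3\|c\|^2)$. With $\varepsilon=1/(20n^4)$, the rows $(1,\varepsilon q_i)$ are then rational and computable in polynomial time. Set $\A=\A(\Q,\varepsilon)$, $V=3n-2+6m$ and $\theta=(V+1)\varepsilon^{-2}$.

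Suppose the groups exist. Give each group its own vertex with entry $-B$, and join its members to that vertex. Adding these $3m$ links to $\mathcal K$ gives a network $\Hh$ of volume $V$. Cauchy--Schwarz gives $(c\tp f)^2\le\|c\|^2(\Lp_\Hh-\Lp_{\mathcal K})(f)$, so $\Lp_{\mathcal K}\preceq\Q\preceq\Lp_\Hh$. By Lemma~\ref{lm_enc}(b), $T(\Hh,\A)<\theta$.

Conversely, suppose $T(\Hh,\A)<\theta$. By Lemma~\ref{lm_enc}(a) there is $\lambda$ with $\lambda\Lp_\Hh\succeq\Q$ and $\lambda\vol(\Hh)<V+1$. Say $\Hh$ omits $j$ links of $\mathcal K$, and let $F$ be its set of links outside $\mathcal K$. Testing with the indicator of the center gives $\lambda\ge1+j/(n-1)$. Since $\vol(\Hh)=3n-2-2j+2|F|\ge3(n-1)$,
\[
\lambda\vol(\Hh)\ge\vol(\Hh)+3j\ge3n-2+2|F| .
\]
Thus $|F|\le3m$, and each component $Z$ of the graph $F$ on $\{1,\dots,n-1\}$ has at most $4m$ vertices.

If $\sum_{i\in Z}c_i\ne0$, testing with the indicator of $Z$ gives $\lambda|Z|\ge|Z|+\eta$. Then
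\[
\lambda\vol(\Hh)\ge3n-2+\frac{2n\eta}{4m}=3n-2+7m\ge V+1,
\]
a contradiction. So $c$ sums to zero on every component. At least $4m-|F|\ge m$ components meet the support of $c$, and each of them must contain an entry $-B$. Hence there are exactly $m$ of them, each with one such entry. They give the required groups.
\end{proof}

\subsection{The Loss Bounds}
For every family $\mathcal F$ and every nonzero $\Q\succeq0$ that vanishes on constants,
\begin{equation}\label{master}
\loss(\mathcal F)\ge
\frac{\inf_{\W\in\mathcal F}\max_f\Q(f)/\D_\W(f)}{\max_{b\in\{\pm1\}^n}\Q(b)} .
\end{equation}
If the kernel of $\Q$ contains only constants, this follows from Lemma~\ref{lm_enc}(a) and \eqref{inv} as $\varepsilon\to0$. In general, add $\delta$ times the Laplacian of the complete graph to $\Q$. This does not decrease the numerator, and we may let $\delta\to0$.

\begin{proof}[Proof of Theorem~\ref{th_diam}]
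Take vertices $i,j$ at distance $D$ and $\Q(f)=(f_i-f_j)^2$. If $f$ is the distance from $i$, then $\Q(f)=D^2$ and $\D_\W(f)\le1/2$ for every $\W\in\mathcal F$. So \eqref{master} gives the lower bound.

For the upper bound, choose $p$ with $S_p\le\pi\Gamma/2$. Let $\gamma_i$ be a shortest path from $i$ to $n$. Give each link $jl$ the conductance
\[
c_{jl}=\frac1{4D}\sum_{i:\,jl\in\gamma_i}p_i .
\]
These conductances sum to at most $1/4$. Put $\mu_j=2\sum_lc_{jl}$ for $j<n$, and give the remaining probability to $n$, so that $\mu_n\ge2\sum_lc_{nl}$. Set $w_{jl}=c_{jl}/\mu_j$ on links, and put the rest of each row on the loop. Since all $p_i>0$, this is a weighted network, and all $w_{jj}\ge1/2$.

Let $z_j=y_j-y_n$, and let $E_i$ be the sum of $\|y_j-y_l\|^2$ over the links of $\gamma_i$. Then $\sum_ip_iE_i=4D\,\D_\W(y)$, and $\|z_j\|^2\le DE_i$ for every $j$ on $\gamma_i$. Also $\mu_j\le D^{-1}\sum_{i:\,j\in\gamma_i}p_i$ for $j<n$, and each path has at most $D$ such vertices. It follows that Lemma~\ref{lm_basic}(b) applies with $\alpha=\beta=4D^2$. Hence $T\le12D^2S_p\le19D^2\Gamma$.
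\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_deg}]
Let $k=\lceil n/\Delta\rceil$. If all $d_i\le\Delta$, then $\mu_i\le\Delta/(2n)\le1/k$. Lemmas~\ref{lm_basic}(a) and~\ref{lm_round} give $T\ge\Gamma_k/4$.

For the converse we use expanders \cite{hoory}. There is an absolute $c_0>0$ such that, for every $n$, some network with all $d_i\le4$ has second Laplacian eigenvalue at least $c_0$. (Take a cubic expander, with one link subdivided if $n$ is odd.) Choose $p\in\mathcal P_k$ with $S_p\le\pi\Gamma_k/2$, and put $m_i=\lfloor np_i/5\rfloor\le\lfloor\Delta/5\rfloor$. Starting from the expander, join each $i$ with $m_i\ge1$ to $m_i$ partners of its own, chosen among the vertices $l$ with $m_l=0$. A link that is already present is kept once. There are enough vertices because $\sum_im_i\le n/5$. The resulting network $\G$ has degrees at most $4+\lfloor\Delta/5\rfloor\le\Delta$ and volume at most $5n$.

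Let $z_i=y_i-\frac1n\sum_jy_j$, so that $\sum_i\|z_i\|^2\le\Lp_\G(y)/c_0$. For each partner $l$ of $i$ we have $\|z_i\|^2\le2\|z_i-z_l\|^2+2\|z_l\|^2$. Summing gives
\[
\sum_i(m_i+1)\|z_i\|^2\le(2+3/c_0)\Lp_\G(y).
\]
Both $np_i$ and $d_i$ are at most $5(m_i+1)$. So Lemma~\ref{lm_basic}(b) applies with absolute constants $\alpha,\beta$, and $T=O(\Gamma_k)$.

Since $\Gamma_k\le k\Gamma$, the loss is $O(n/\Delta)$. Now use \eqref{master} with $\Q(f)=(f_1-f_2)^2$ and with $f$ the indicator of vertex $1$, for which $\D_\W(f)\le\mu_1$. This gives a loss of at least $n/(2\Delta)$ under the degree bound, and at least $n/4$ for regular networks. On the complete graph, Lemma~\ref{lm_basic}(b) holds with uniform $p$, with $v$ the mean of the $y_i$, and with $\alpha=\beta=1$. Thus $T\le3\Gamma_n\le3n\Gamma$ there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_univ}]
Fix $j\ge2$, and let $\Q(f)=\sum_{i\le j}(f_i-\bar f)^2$, where $\bar f$ is the mean of $f_1,\dots,f_j$. On sign vectors, $\Q\le j$. In every relabeling of $\G$, some $i\le j$ has degree at most $d_{(j)}$. Its indicator $f$ has $\Q(f)=1-1/j$ and $\D(f)\le d_{(j)}/\vol(\G)$. So \eqref{master} gives the first inequality in \eqref{univ}. If $\ell$ is the maximum in \eqref{univ}, then
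\[
\ell\ge\ell\sum_{j\ge2}\frac{d_{(j)}}{\vol(\G)}\ge\sum_{j=2}^n\frac{j-1}{j^2}\ge h_n-2 .
\]

For the construction, put $\hat p_j=1/(jh_n)$ and $\G=\G(\hat p,n-1)$. This network does not depend on $\A$. Given $\A$, choose $p$ with $S_p\le\pi\Gamma/2$, and assign the rows so that $p_1\ge\dots\ge p_n$. Then $p_j\le1/j=h_n\hat p_j$, so $S_{\hat p}\le h_nS_p$. Lemma~\ref{lm_hub} gives $T\le62h_n\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_links}]
Lemmas~\ref{lm_round} and~\ref{lm_hub} with $N=s+1$ give the upper bound. For the lower bound, take a spanning tree of $\G\in\mathcal F$, and delete a link on its path from $1$ to $2$. At most $s+1$ links of $\G$ join the two resulting parts. The indicator $f$ of one part therefore has $\D_\G(f)\le(s+1)/(2n)$. Apply \eqref{master} with $\Q(f)=(f_1-f_2)^2$.
\end{proof}

\subsection*{Discussion of the Scope}
Our results do not contradict the simulations in \cite{cao}, where the network is independent of the equation. They also show when design cannot help. Let $u$ be a unit left singular vector for the least singular value of $\A$. Taking $b$ to be the signs of $u$ gives $\Gamma\ge\|u\|_1^2\|\A^{-1}\|^2$. For $\Delta=4$, the network in the proof of Theorem~\ref{th_deg} is a fixed expander, and it has $T=O(n\|\A^{-1}\|^2)$. It is therefore within a factor
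\[
O\big(\min\{\|\A^{-1}\|^2,\ n/\|u\|_1^2\}\big)
\]
of the optimum. A large gain over expanders requires both ill-conditioning and a concentrated singular vector.

For directed or switching networks, Theorem~\ref{th_limit}(i) limits the time to reduce the error by a constant factor. It does not limit the asymptotic rate. For example, if $\A=\mathbf I$ and each agent averages itself with its predecessor on a directed cycle, then $\mathbf M$ has spectral radius $1/2$, although halving the error can take $n/4-1$ steps or more. The theorem also does not cover momentum, as used in \cite{azizan}, which lies outside \eqref{alg}.

\section{Conclusions}
\label{sec_con}
For a nonsingular system with one unit row per agent, the best time in which any network can halve the worst-case error is of order $\Gamma$, and a fixed sparse planar graph attains it. Every connected graph is the unique fastest unweighted undirected network for some equation. Consequently, rules based on diameter or degrees cannot be strengthened into rankings that hold for all equations. When one topology must serve all equations and the rows can be placed freely, a power law with exponent $2$ gives the optimal order of worst-case loss.

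Our constructions use the whole matrix in advance, although the resulting network then serves every right-hand side. It remains open whether the agents can find such a network from local information at a comparable cost.

\end{document}
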